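\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\akkm}{\textup{\texttt{AKKM}}}

\title{Kernel $K$-Means with Bandit Feedback:\\ Minimax Budgets without Planted Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In clustering with bandit feedback, a learner partitions $N$ unknown distributions by sampling them one at a time. Existing guarantees concern the exact recovery of a target partition, and they become void as the gap defining that partition closes. We allow arbitrary distributions and ask for a partition whose kernel $K$-means cost is within $\eps$ of the optimum. We determine the minimax budget of this problem, with and without adaptive sampling. For $K^2\lesssim N$ and $\eps\le 1/K$, the two budgets are of order
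\[
\frac{NK}{\eps}+\frac{K^2}{\eps^2}\quad\text{(non-adaptive)},\qquad
\frac{NK}{\eps}\min\Big\{1,\frac{\sqrt{K\eps}}{\Delta}\Big\}+\frac{K^2}{\eps^2}\quad\text{(adaptive)},
\]
where $\Delta$ is the unknown distance between optimal centroids. The first terms are tight up to numerical constants, and the second up to polylogarithmic factors. Thus, for fixed $K$ and $\Delta$ and many arms, the optimal number of pulls per arm is $\eps^{-1}$ without adaptivity and $\eps^{-1/2}$ with it, whereas estimating each arm to accuracy $\eps$ takes $\eps^{-2}$. The non-adaptive bound is attained by plain kernel $K$-means. It follows from a dimension-free stability theorem for $K$-means under independent noise, which requires no clusterability or margin assumption.
\end{abstract}

\section{Introduction}

Clustering is often used to summarize a collection of items that has no true partition. The users of a recommender system, for instance, are all different, yet it is useful to represent them by a few profiles. The standard measure of such a summary is the $K$-means cost. Its kernel version \citep{dhillon} applies to general items, including probability distributions \citep{baillo}.

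When the items are distributions, they are known only through samples, and samples are costly. In \emph{clustering with bandit feedback} \citep{yang,thuot25}, each item is an arm, and the learner chooses which arm to sample next and when to stop. \citet{thuot26} made this problem nonparametric by comparing arms through their kernel mean embeddings (KMEs). They assume that the $N$ arms take exactly $K$ distinct distributions. Their algorithm recovers the groups with about $Ns_*^{-2}\log(N/\delta)$ samples, where $s_*$ is the smallest signal-to-noise ratio between two groups.

Their discussion raises the question of grouping distributions that are close but not equal. It also points out that exact recovery is ill-posed when neither $K$ nor $s_*$ is known. Moreover, their algorithm pulls all arms equally often, and the benefit over kernel $K$-means with uniform sampling is examined only by experiment. This leaves two questions. How many samples are needed to cluster \emph{arbitrary} distributions? And how much does adaptive sampling save?

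\paragraph{Our Contribution (minimax budgets for arbitrary arms).}
We answer both questions for the kernel $K$-means objective. The goal is a partition whose cost, computed from the true KMEs, is within $\eps$ of the best one. One might expect this to take $\eps^{-2}$ pulls per arm. That is the price of estimating each KME. It is also the price of assigning arms to the nearer of two \emph{given} centres, since all the arms may lie at distance $\eps$ from the bisector. Clustering turns out to be cheaper, because a codebook with many arms near its boundaries cannot be nearly optimal.
\begin{itemize}
\item Theorem~\ref{thm:unif} shows that independent centred noise of size $s$ degrades the $K$-means partition by about $K(s^2+s/\sqrt N)$, rather than by $s$. This holds for every point set in the unit ball of a Hilbert space.
\item Theorem~\ref{thm:active} gives an adaptive algorithm, \akkm, which divides the leading term of the budget by a further factor $\Delta/\sqrt{K\eps}$ when this factor exceeds one. It is valid on all environments and does not know $\Delta$.
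\item Theorem~\ref{thm:lower} gives matching lower bounds, jointly in $N$, $K$, $\eps$ and $\Delta$. In particular, adaptivity yields a polynomial saving, already for the Gaussian kernel.
\end{itemize}
Section~\ref{sec:setting} describes the problem, Section~\ref{sec:alg} the algorithms, and Section~\ref{sec:lb} the lower bounds. Section~\ref{sec:disc} discusses the results and their limits. All proofs are in the appendices.

\paragraph{Related work on clustering with bandit feedback problems.}
Arms within a group share a mean in \citet{yang} and \citet{thuot25}, and they share a distribution in \citet{yavas}, \citet{kumar25} and \citet{thuot26}. In a model of the latter kind with two groups, \citet{kumar26} identify a worst-case adaptivity gap of order $N^{1/4}$, up to logarithms. \citet{chandran25,chandran26} allow distinct arms within a group and recover the single-linkage partition of their parameters, with optimality as $\delta\to0$. All these budgets depend on a gap between the target partition and its competitors. We need no such gap, and the optimal partition need not be unique. Polynomial gains from adaptivity also occur in estimating the median of a population of arms \citep{wang}.

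\paragraph{Related work on $K$-means and quantization.}
The classical theory bounds the excess cost of a codebook learned from i.i.d.\ points that are observed exactly \citep{bartlett,biau}. \citet{loustau} and \citet{huang} consider points corrupted by noise of known law, and their target is again a codebook. Here the noise law is unknown, and each item must also be labelled.

The closest antecedent of our geometric lemma is \citet[Proposition~4 and Corollary~1]{levrard}. He proves that an exactly optimal codebook has little mass near its boundaries, which quantifies the fact that these boundaries are null sets \citep{graf}. His fast rates for codebooks assume a margin condition with a smaller constant. We extend his necessary condition to all codebooks, with their excess cost as a remainder and with weights that remove any dependence on cluster sizes and separations. We then show that it suffices by itself for fast labelling rates.

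We borrow several other tools. These are multilevel Monte Carlo \citep{giles,gilesgoda}, Maurey's sampling argument \citep{pisier}, the perceptron bound \citep{novikoff}, and the principle that sequential sampling profits from a margin \citep{castro}.

\section{Kernel $K$-Means with Bandit Feedback}\label{sec:setting}

\paragraph{Model and cost.}
Let $g$ be a positive definite kernel with $g(x,x)\le1$, separable RKHS $\Hs$ and measurable feature map $\phi$. Arm $i\in[N]$ has an arbitrary distribution $\nu_i$, with KME $\mu_i=\E_{X\sim\nu_i}\phi(X)$ in the unit ball of $\Hs$. We call $\nu=(\nu_i)$ the environment, and write $V=\max_i\E_{X\sim\nu_i}\|\phi(X)-\mu_i\|^2\le1$.

Fix $2\le K\le N$. For a labelling $z\in[K]^N$ and a codebook $c\in\Hs^K$, let
\[
L(z,c)=\frac1N\sum_{i=1}^N\|\mu_i-c_{z_i}\|^2,\qquad L(z)=\min_cL(z,c),\qquad L^*=\min_zL(z).
\]
The minimum over $c$ is attained at the centroids of the clusters of $z$. The excess costs of a labelling and of a codebook are
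\[
R(z)=L(z)-L^*,\qquad \eta(c)=\min_zL(z,c)-L^*.
\]

\paragraph{Sequential algorithms and $(\eps,\delta)$-PAC objective.}
At each step an algorithm selects an arm, using its past observations and private randomness, and receives a fresh sample from that arm. After $\tau$ steps it stops and returns a labelling $\hat z$. We call $\tau$ the budget. The algorithm is \emph{$(\eps,\delta)$-PAC} if $\P(R(\hat z)\le\eps)\ge1-\delta$ in every environment. It is \emph{non-adaptive} if the number of pulls of each arm is chosen, possibly at random, before any observation.

\paragraph{Complexity parameters.}
Let $\sep(c)$ be the smallest distance between two distinct points of $c$, with $\sep(c)=2$ if all its points coincide. Let $\Delta_*\in(0,2]$ be the largest value of $\sep$ over the centroid sets of optimal labellings. In the model of \citet{thuot26}, $\Delta_*$ is the smallest maximum mean discrepancy between groups. In general it is only a distance between centroids, and arms of different clusters may be arbitrarily close. For $\eps,\delta\in(0,1/2]$, put
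\[
n_*=\frac K\eps\wedge\frac1{\eps^2},\qquad Q=\frac{K^2\wedge N}{\eps^2},\qquad \Lambda=\log\frac N{\eps\delta}.
\]
The letter $C$ denotes a numerical constant that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

\section{Uniform and Active Kernel $K$-Means (\akkm)}\label{sec:alg}

\emph{Uniform kernel $K$-means} pulls every arm $n$ times and minimizes the $K$-means cost of the empirical KMEs. Its guarantee is a special case of a statement about $K$-means under noise. Define
\[
\mathcal B(s)=\min\Big\{s+s^2,\;K\Big(s^2+s\sqrt{\log^3(N)/N}\Big)\Big\}.
\]

\begin{theorem}[Stability of $K$-means]\label{thm:unif}
Let $\hat\mu_i=\mu_i+\xi_i$, where the $\xi_i$ are independent, centred, and satisfy $\E e^{\|\xi_i\|/s}\le2$. Let $\hat z$ minimize the $K$-means cost of $(\hat\mu_i)$ up to an additive error $\varsigma\ge0$. Then
\[
\E R(\hat z)\lesssim\mathcal B(s)+\varsigma .
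\]
If $\hat\mu_i$ is the empirical KME of $n$ pulls of arm $i$, then with probability at least $1-\delta$,
\[
R(\hat z)\lesssim\mathcal B\Big(\sqrt{V/n}+1/n\Big)+\sqrt{\frac{\log(1/\delta)}{Nn}}+\varsigma .
\]
In particular, for a suitable $n$, uniform kernel $K$-means is $(\eps,\delta)$-PAC with budget $\tau\lesssim Nn_*+\Lambda^3Q$.
\end{theorem}

The term $Ks^2$ has a simple explanation. Suppose that the centres are about $\Delta$ apart. Noise of size $s$ can only mislabel arms within $s$ of a boundary, and each such error costs about $s\Delta$. For an optimal codebook these arms make up a fraction $O(Ks/\Delta)$ of all arms, since otherwise moving them in blocks would lower the cost. The term $Ks/\sqrt N$ is the price of choosing among competing near-optimal codebooks.

The same picture suggests a further saving. An arm at distance $x$ from the boundaries needs only about $x^{-2}$ pulls, and few arms have a small $x$. To use this, we must first learn a codebook without sampling every arm accurately.

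\medskip\noindent\textit{Overview of \akkm.}
For $y\in\Hs$ let $f_c(y)=\max_k\{2\ip{y,c_k}-\|c_k\|^2\}$, and let $\Phi(c)=\frac1N\sum_if_c(\mu_i)$. Then $\eta(c)=\Phi^*-\Phi(c)$, where $\Phi^*=\max\Phi$. The algorithm estimates $\Phi$ by a telescoping sum over precision levels, using fewer arms at higher precision. It selects a well-separated codebook among the near-maximizers. It then labels each arm by a sequential test. Every step uses only kernel evaluations.

\bigskip\hrule\smallskip
\noindent\textbf{Algorithm} $\akkm(\eps,\delta,K)$. \ Set $J=\lceil\log_2(K/\eps)\rceil$ and $B=K^2\Lambda^5/\eps^2$.
\smallskip\hrule
\begin{enumerate}\setcounter{enumi}{-1}
\item If $K\eps\ge1$ or $N\eps<K\Lambda^5$, run uniform kernel $K$-means as in Theorem~\ref{thm:unif} and stop.
\item \emph{Candidates.} Pull each arm $\lceil B/N\rceil$ times, and let $a_i$ be its empirical KME. Let $\A$ be the set of averages of the non-empty subfamilies of $(a_i)_{i\le N}$.
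\item \emph{Multilevel estimate.} Pull each arm $\lceil B/N\rceil$ more times. Let $Y_{0,r}$, for $r\le n_0=N\lceil B/N\rceil$, be the features of these observations. For $j=1,\dots,J$ and $r\le n_j=\lceil B2^{-j}\rceil$, draw an arm uniformly at random and pull it $2^j$ times. Let $Y_{j,r}$ and $Y'_{j,r}$ be the empirical KMEs of all these pulls and of their first half. Define
\[
\hat\Phi(c)=\frac1{n_0}\sum_{r\le n_0}f_c(Y_{0,r})+\sum_{j=1}^J\frac1{n_j}\sum_{r\le n_j}\big[f_c(Y_{j,r})-f_c(Y'_{j,r})\big].
\]
\item \emph{Selection.} Among the $c\in\A^K$ with $\hat\Phi(c)\ge\max_{\A^K}\hat\Phi-C_\star\eps$, choose $\hat c$ with the largest $\sep(\hat c)$.
\item \emph{Labelling.} Put $r_j=2^{(J-3j)/4}$ for $j<J$, and $r_J=0$. For each arm $i$ and $j=0,1,\dots,J$, let $\hat\mu_{ij}$ be the empirical KME of its first $2^j$ pulls in this step. Stop at the first $j$ for which some label $l$ satisfies
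\begin{equation}\label{eq:test}
\|\hat\mu_{ij}-\hat c_k\|^2-\|\hat\mu_{ij}-\hat c_l\|^2\ge2r_j\|\hat c_k-\hat c_l\|\quad\text{for all }k,
\end{equation}
and set $\hat z_i=l$.
\end{enumerate}
\hrule\bigskip

\begin{theorem}[Guarantee for \akkm]\label{thm:active}
For a suitable numerical constant $C_\star$, in every environment, \akkm\ returns $\hat z$ with $R(\hat z)\le C\eps$ with probability at least $1-\delta$, and
\[
\E\tau\lesssim Nn_*\Big(1\wedge\frac{\sqrt{K\eps}}{\Delta_*}\Big)+\Lambda^6Q .
\]
Run with $\eps/C$ in place of $\eps$, it is $(\eps,\delta)$-PAC with a budget of the same order.
\end{theorem}

In both theorems, the first term of the budget contains no factor $\log N$ or $\log(1/\delta)$. The confidence level enters only the second term.

\paragraph{Computational complexity.}
Exact $K$-means is NP-hard even without noise, and Step~3 is an exhaustive search. Our results concern the number of samples. Theorem~\ref{thm:unif} does tolerate optimization error, so it applies to any approximation scheme run on the empirical KMEs.

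\section{Lower Bounds}\label{sec:lb}

For a given kernel, let $T_{\rm ad}(\Delta)$ be the infimum, over $(\eps,\delta)$-PAC algorithms, of the largest expected budget over environments with $\Delta_*\ge\Delta$. Define $T_{\rm na}(\Delta)$ in the same way for non-adaptive algorithms.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a numerical constant $\eps_0>0$ such that the following holds for all $K\ge2$, $N\ge400K$, $\eps\le\eps_0$, $\delta\le1/20$ and $\Delta\le1/16$. For the linear kernel on $\{\pm e_1,\dots,\pm e_K\}\subset\mathbb R^K$,
\[
T_{\rm na}(\Delta)\gtrsim Nn_*+Q,\qquad
T_{\rm ad}(\Delta)\gtrsim Nn_*\Big(1\wedge\frac{\sqrt{K\eps}}\Delta\Big)+Q .
\]
For $\Delta=1/16$, the same bounds hold for every kernel $\Psi(x-x')$ on a Euclidean space with $\Psi(0)=1$ and $\Psi\to0$ at infinity, such as the Gaussian and Laplace kernels.
\end{theorem}

These bounds match Theorems~\ref{thm:unif} and~\ref{thm:active}, apart from the powers of $\Lambda$ that multiply $Q$. When the first term dominates, the minimax budgets are therefore known up to numerical constants.

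The hard environments have $K$ heavy groups of identical arms, and some further arms on the boundary between each pair of groups. Their positions are tuned so that, before a small perturbation, exponentially many partitions are exactly tied. Perturbing the boundary arms one by one gives the first term. Perturbing them in blocks, one block for each pair of groups, gives $Q$.

\section{Discussion}\label{sec:disc}

\paragraph{Adaptive vs non-adaptive sampling.}
Over all environments, uniform kernel $K$-means is minimax optimal even among adaptive algorithms, up to the logarithms in the second term. Once the optimal centroids are further apart than $\sqrt{K\eps}$, adaptivity saves a factor of order $\Delta_*/\sqrt{K\eps}$ for large $N$. No gap between the arms themselves is needed for this saving.

\paragraph{Comparison with \citet{thuot26}.}
Their model is the case $L^*=0$. There, exact recovery follows from $R(\hat z)<\Delta_*^2/(2N)$, but their bound is better for that purpose than ours, since it uses the planted structure. Our results apply when no such structure exists.

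\paragraph{Extensions and limits.}
In our setting $K$ is a resolution chosen by the user. By a union bound in Theorem~\ref{thm:unif}, one uniform sample yields near-optimal partitions for all $K$ up to a chosen maximum, although these need not be nested. Three questions remain open. We do not know which logarithmic factors in front of $Q$ are necessary. For small $\Delta$, our adaptive lower bound uses a particular kernel, and a smooth kernel might allow a smaller budget. Finally, we treat additive error only, and multiplicative guarantees would be of interest.

\begin{thebibliography}{99}\small
\bibitem[Ba\'illo et~al.(2025)]{baillo} A.~Ba\'illo, J.~R. Berrendero and M.~S\'anchez-Signorini. Kernel $K$-means clustering of distributional data. arXiv:2509.18037, 2025.
\bibitem[Bartlett et~al.(1998)]{bartlett} P.~Bartlett, T.~Linder and G.~Lugosi. The minimax distortion redundancy in empirical quantizer design. \emph{IEEE Trans. Inf. Theory}, 44:1802--1813, 1998.
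\bibitem[Biau et~al.(2008)]{biau} G.~Biau, L.~Devroye and G.~Lugosi. On the performance of clustering in Hilbert spaces. \emph{IEEE Trans. Inf. Theory}, 54:781--790, 2008.
\bibitem[Boucheron et~al.(2013)]{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Castro and Nowak(2008)]{castro} R.~Castro and R.~Nowak. Minimax bounds for active learning. \emph{IEEE Trans. Inf. Theory}, 54, 2008.
\bibitem[Chandran et~al.(2025)]{chandran25} G.~D. Chandran, K.~S. Reddy and S.~Bhashyam. Online clustering with bandit information. In \emph{ISIT}, 2025.
\bibitem[Chandran et~al.(2026)]{chandran26} G.~D. Chandran, K.~S. Reddy and S.~Bhashyam. Efficient clustering in stochastic bandits. arXiv:2601.09162, 2026.
\bibitem[Dhillon et~al.(2004)]{dhillon} I.~Dhillon, Y.~Guan and B.~Kulis. Kernel $k$-means: spectral clustering and normalized cuts. In \emph{KDD}, 2004.
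\bibitem[Giles(2008)]{giles} M.~Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.
\bibitem[Giles and Goda(2019)]{gilesgoda} M.~Giles and T.~Goda. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. \emph{Statistics and Computing}, 29, 2019.
\bibitem[Graf and Luschgy(2000)]{graf} S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.
\bibitem[Huang et~al.(2025)]{huang} L.~Huang, Z.~Li, N.~Vishnoi, R.~Yang and H.~Zhao. Coresets for clustering under stochastic noise. arXiv:2510.23438, 2025.
\bibitem[Kaufmann et~al.(2016)]{kaufmann} E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem[Kumar et~al.(2025)]{kumar25} G.~Kumar, Y.~Pote and J.~Scarlett. A distribution testing approach to clustering distributions. arXiv:2512.08376, 2025.
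\bibitem[Kumar et~al.(2026)]{kumar26} G.~Kumar, Y.~Pote and J.~Scarlett. Asymmetric likelihood-free hypothesis testing. arXiv:2610.29798, 2026.
\bibitem[Levrard(2018)]{levrard} C.~Levrard. Quantization/clustering: when and why does $k$-means work? arXiv:1801.03742, 2018.
\bibitem[Loustau(2013)]{loustau} S.~Loustau. Anisotropic oracle inequalities in noisy quantization. arXiv:1305.0630, 2013.
\bibitem[Novikoff(1962)]{novikoff} A.~Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem[Pinelis(1994)]{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.
\bibitem[Pisier(1981)]{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem[Thuot et~al.(2025)]{thuot25} V.~Thuot, A.~Carpentier, C.~Giraud and N.~Verzelen. Clustering with bandit feedback: breaking down the computation/information gap. In \emph{ALT}, 2025.
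\bibitem[Thuot et~al.(2026)]{thuot26} V.~Thuot, S.~Vogt, D.~Ghoshdastidar and N.~Verzelen. Nonparametric kernel clustering with bandit feedback. arXiv:2601.07535, 2026.
\bibitem[Wang et~al.(2022)]{wang} Y.~Wang, T.~Baharav, Y.~Han, J.~Jiao and D.~Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. In \emph{NeurIPS}, 2022.
\bibitem[Yang et~al.(2024)]{yang} J.~Yang, Z.~Zhong and V.~Y.~F. Tan. Optimal clustering with bandit feedback. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem[Yavas et~al.(2025)]{yavas} R.~C. Yavas, Y.~Huang, V.~Y.~F. Tan and J.~Scarlett. A general framework for clustering and distribution matching with bandit feedback. \emph{IEEE Trans. Inf. Theory}, 71:2116--2139, 2025.
\end{thebibliography}

\appendix

\section{Proofs of Theorems~\ref{thm:unif} and~\ref{thm:active}}

Both theorems rest on two lemmas, which we state here and prove in Appendices~\ref{app:margin} and~\ref{app:dev}. The concentration inequalities that we quote are in Appendix~\ref{app:conc}.

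Given a codebook $c$, let $k(i)$ be the index of a centre nearest to $\mu_i$. Define the cost and the length of relabelling arm $i$ as $l$ by
\[
w_{il}=\|\mu_i-c_l\|^2-\|\mu_i-c_{k(i)}\|^2\ge0,\qquad d_{il}=\|c_l-c_{k(i)}\|.
\]
When $d_{il}>0$, the ratio $w_{il}/(2d_{il})$ is the distance from $\mu_i$ to the bisector of the two centres. For $x,\gamma\ge0$, set
\[
D_i(x)=\max\{d_{il}:w_{il}\le2xd_{il}\},\qquad F_i(\gamma)=\max\{d_{il}:w_{il}\le\gamma\}.
\]
Both functions are non-decreasing.

\begin{lemma}[Near-optimal codebooks have thin boundaries]\label{lem:margin}
Let $c$ be any codebook, $\eta=\eta(c)$, and $x,\gamma,s>0$.
\begin{enumerate}
\item[(a)] $\frac1N\sum_iD_i(x)\le16Kx+4\sqrt{K\eta}$.
\item[(b)] If $I$ is uniform on $[N]$ and $\rho\ge0$ satisfies $\E[\rho^4\mid I]\le s^4$, then $\E[\rho D_I(\rho)]\lesssim Ks^2+s\sqrt{K\eta}$.
\item[(c)] $\frac1N\sum_i\big(\gamma\wedge sF_i(\gamma)\big)^2\lesssim\gamma(Ks^2+\eta)$.
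\end{enumerate}
\end{lemma}

Let $h_c(i,\xi)=f_c(\mu_i+\xi)-f_c(\mu_i)$. Expanding the definition gives
\begin{equation}\label{eq:h}
h_c(i,\xi)=2\ip{\xi,c_{k(i)}}+\max_l\big\{2\ip{\xi,c_l-c_{k(i)}}-w_{il}\big\}.
\end{equation}
The maximum is non-negative, so a maximizer has $w_{il}\le2\|\xi\|d_{il}$. The maximum is therefore at most $2\|\xi\|D_i(\|\xi\|)$. By Lemma~\ref{lem:margin}(b), centred vectors $\xi_i$ with $\E e^{\|\xi_i\|/s}\le2$ satisfy
\begin{equation}\label{eq:bias}
0\le\frac1N\sum_i\E h_c(i,\xi_i)\lesssim Ks^2+s\sqrt{K\eta(c)} .
\end{equation}

\begin{lemma}[Uniform deviations]\label{lem:dev}
Fix $a_1,\dots,a_N$ in the unit ball, and let $\A$ be the set of averages of their non-empty subfamilies. Let $(I_r,\xi_r)_{r\le n}$ be independent pairs in $[N]\times\Hs$ with $\frac1n\sum_r\P(I_r=i)=\frac1N$ for all $i$ and $\E[e^{\|\xi_r\|/s}\mid I_r]\le2$. Put
\[
X(c)=\frac1n\sum_{r\le n}\big[h_c(I_r,\xi_r)-\E h_c(I_r,\xi_r)\big].
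\]
For every $t\ge\log(2nN)$, with probability at least $1-e^{-t}$, all $c\in\A^K$ satisfy
\[
|X(c)|\lesssim\sqrt{\frac{Kt^3\,(Ks^2+\eta(c))}n}+\frac{Kt^2}n .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:unif}}

Equip $\Hs^N$ with the inner product $\ip{u,v}_N=\frac1N\sum_i\ip{u_i,v_i}$. Write $M=(\mu_i)$ and $\Xi=(\xi_i)$. Let $P_z$ replace each entry by the average over its cluster. This is an orthogonal projection, and $L(z)=\|M-P_zM\|_N^2$.

Let $z^*$ be an optimal labelling. Expanding $\|(I-P_{\hat z})(M+\Xi)\|_N^2\le\|(I-P_{z^*})(M+\Xi)\|_N^2+\varsigma$ gives
\[
R(\hat z)\le2\ip{(P_{\hat z}-P_{z^*})M,\Xi}_N+\|\Xi\|_N^2+\varsigma .
\]
Hence $R(\hat z)\le2U+2\varsigma$, where
\[
U=U_0-2\ip{P_{z^*}M,\Xi}_N+\|\Xi\|_N^2,\qquad U_0=\max_z\Big\{2\ip{P_zM,\Xi}_N-\tfrac12R(z)\Big\}.
\]
We have $\E U\le\E U_0+Cs^2$ and $U_0\le2\|\Xi\|_N$. This gives $\E U\lesssim s+s^2$.

For the other bound, let $\lambda\ge2$ and $t=\log(2N^2)$. Apply \eqref{eq:bias} and Lemma~\ref{lem:dev} with $a_i=\mu_i$, $n=N$, $I_r=r$ and noise $\lambda\xi_r$. By the AM--GM inequality, with probability at least $1-N^{-2}$, all $c\in\A^K$ satisfy
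\begin{equation}\label{eq:offset}
\frac1N\sum_ih_c(i,\lambda\xi_i)\le\eta(c)+CK\big(\lambda^2s^2+t^3/N\big).
\end{equation}
Given $z$, take for $c$ its centroids, using $\mu_1$ for empty clusters. Then $c\in\A^K$ and $\frac1N\sum_iw_{i,z_i}=R(z)-\eta(c)$. By \eqref{eq:h}, $h_c(i,\lambda\xi_i)\ge2\lambda\ip{\xi_i,c_{z_i}}-w_{i,z_i}$. So \eqref{eq:offset} implies
\[
2\lambda\ip{P_zM,\Xi}_N\le R(z)+CK(\lambda^2s^2+t^3/N)\quad\text{for all }z .
\]
Since $\lambda\ge2$, this yields $U_0\lesssim K\big(\lambda s^2+t^3/(\lambda N)\big)$. By Cauchy--Schwarz, the complementary event contributes at most $Cs/N$ to $\E U_0$. Choosing $\lambda=2\vee\sqrt{t^3/(Ns^2)}$ completes the proof that $\E U\lesssim\mathcal B(s)$.

For empirical KMEs, Lemma~\ref{lem:pinelis} allows $s=C(\sqrt{V/n}+1/n)$. Changing one of the $Nn$ observations changes $U$ by at most $16/(Nn)$. McDiarmid's inequality then gives the high-probability bound. For $\varsigma=0$, this bound is at most $\eps$ as soon as
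\[
n\ge C\min\Big\{\frac1{\eps^2},\ \frac K\eps+\frac{K^2\Lambda^3}{N\eps^2}\Big\}+\frac{C\Lambda}{N\eps^2}.
\]
The smallest such $n$ satisfies $Nn\lesssim Nn_*+\Lambda^3Q$. \qed

\subsection{Proof of Theorem~\ref{thm:active}}

Suppose first that the algorithm stops at Step~0. If $K\eps\ge1$, then $\sqrt{K\eps}/\Delta_*\ge1/2$. If $N\eps<K\Lambda^5$, then $Nn_*\le\Lambda^5Q$. In both cases Theorem~\ref{thm:unif} suffices. From now on $K\eps<1$ and $N\ge K\Lambda^5/\eps$, so that $n_*=K/\eps$ and $Q=K^2/\eps^2$. Note also that $K/\eps\le2^J\le2K/\eps$ and $J\lesssim\Lambda$.

\paragraph{(i) The selected codebook.}
We show that, with probability at least $1-\eps\delta/2$,
\begin{equation}\label{eq:good}
\eta(\hat c)\lesssim\eps\qquad\text{and}\qquad\sep(\hat c)\ge\Delta_*-C\sqrt\eps .
\end{equation}

Let $z^*$ be an optimal labelling whose centroids $c^*_k$ have separation $\Delta_*$. After merging clusters with equal centroids, we may assume that the non-empty clusters have distinct centroids. Call a cluster large if it contains at least $\eps N/K$ arms. For a large cluster $k$, let $\tilde c_k$ be the average of the $a_i$ over it. For the other labels, repeat one of these points. Then $\tilde c\in\A^K$.

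For a large cluster, $\tilde c_k$ has mean $c_k^*$ and averages at least $B\eps/K\ge\Lambda/\eps$ independent features. By Lemma~\ref{lem:pinelis}, with probability at least $1-\eps\delta/4$, all large clusters satisfy $\|\tilde c_k-c_k^*\|\le C\sqrt\eps$. The other clusters contain at most $\eps N$ arms in total. On this event,
\[
\eta(\tilde c)\le\frac1N\sum_i\|\tilde c_{z_i^*}-c^*_{z_i^*}\|^2\lesssim\eps,\qquad\sep(\tilde c)\ge\Delta_*-C\sqrt\eps .
\]

Now condition on Step~1. In the definition of $\hat\Phi$, write each $f_c(Y)$ as $f_c(\mu_I)+h_c(I,Y-\mu_I)$, where $I$ is the arm that produced $Y$. The terms $f_c(\mu_I)$ average to exactly $\Phi(c)$ at level $0$, and they cancel at the other levels. The expectations of the terms $h_c$ telescope, leaving the average in \eqref{eq:bias} for empirical KMEs of $2^J$ pulls. That average is at most $C(\eps+\sqrt{\eps\eta(c)})$.

There remain $2J+1$ centred averages. We apply Lemma~\ref{lem:dev} to each, with $t=C\Lambda$ and $s=C2^{-j/2}$ at level $j$. Since $n_j\ge B2^{-j}$, with probability at least $1-\eps\delta/4$ their sum is, for all $c\in\A^K$, at most a constant times
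\[
\sum_{j=0}^J\Big(\sqrt{\frac{K^2\Lambda^3}B}+\sqrt{\frac{K\Lambda^32^j\eta(c)}B}+\frac{K\Lambda^22^j}B\Big)\lesssim\eps+\sqrt{\eps\eta(c)} .
\]
So there is a numerical constant $C_1$ such that, on both events, $\eta(\tilde c)\le C_1\eps$ and
\[
|\hat\Phi(c)-\Phi(c)|\le C_1\eps+\eta(c)/2\quad\text{for all }c\in\A^K .
\]
It follows that $\hat\Phi(c)\le\Phi^*+C_1\eps-\eta(c)/2$ for all $c\in\A^K$, and that $\hat\Phi(\tilde c)\ge\Phi^*-\frac52C_1\eps$. Take $C_\star=4C_1$. Then $\tilde c$ is eligible in Step~3, and every eligible $c$ has $\eta(c)\le15C_1\eps$. This proves \eqref{eq:good}.

\paragraph{(ii) Correctness.}
Condition on Steps 1--3 and assume \eqref{eq:good}. The quantities $k(i),w_{il},d_{il},D_i$ now refer to $\hat c$. Define $\xi_{ij}=\hat\mu_{ij}-\mu_i$ for all $j\le J$, whether or not round $j$ is reached, and put
\[
\rho_i=\max_{j\le J}\big(\|\xi_{ij}\|-r_j\big)_+ .
\]
If arm $i$ stops at round $j$ with label $l$, then \eqref{eq:test} with $k=k(i)$ reads $2\ip{\xi_{ij},\hat c_l-\hat c_{k(i)}}-w_{il}\ge2r_jd_{il}$. Hence $w_{il}\le2\rho_id_{il}$, and so
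\begin{equation}\label{eq:regret}
w_{i,\hat z_i}\le2\rho_iD_i(\rho_i)\le4\rho_i .
\end{equation}

Write $x=2^{-J/2}$ and $v_j=2^{(J-j)/4}$. Then $2^{-j/2}=xv_j^2$, and $r_j=xv_j^3$ for $j<J$. For such $j$, Lemma~\ref{lem:pinelis} gives
\[
\E\big(\|\xi_{ij}\|-r_j\big)_+^4\le r_j^{-12}\,\E\|\xi_{ij}\|^{16}\lesssim x^42^{j-J}.
\]
Also $\E\|\xi_{iJ}\|^4\lesssim x^4$, so $\E\rho_i^4\lesssim x^4$. Since $x^2\le\eps/K$, Lemma~\ref{lem:margin}(b) and \eqref{eq:regret} give $\frac1N\sum_i\E w_{i,\hat z_i}\lesssim\eps$.

With probability at least $1-\delta/4$, we have $\|\xi_{ij}\|\le C\sqrt\Lambda\,xv_j^2$ for all $i$ and $j$. On this event $\rho_i\le Cx\Lambda^{3/2}$ for all $i$, because $\sup_{v\ge0}(av^2-v^3)\le a^3$. Apply Hoeffding's inequality to the independent variables $w_{i,\hat z_i}$ truncated at $4Cx\Lambda^{3/2}$. With probability at least $1-\delta/2$,
\[
\frac1N\sum_iw_{i,\hat z_i}\lesssim\eps+\frac{x\Lambda^2}{\sqrt N}\lesssim\eps .
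\]
Finally, $R(\hat z)\le\eta(\hat c)+\frac1N\sum_iw_{i,\hat z_i}$. So $R(\hat z)\lesssim\eps$ with probability at least $1-\delta$.

\paragraph{(iii) Budget.}
Steps 1 and 2 use at most $2N+C\Lambda B=2N+C\Lambda^6Q$ pulls. Step~4 never uses more than $2NK/\eps$ pulls. The failure of \eqref{eq:good} therefore contributes at most $NK$ to $\E\tau$. As $\Delta_*\le2$, all these terms are within the claimed bound, apart from the cap on Step~4. The cap itself is within the bound when $\Delta_*\le2C\sqrt\eps$, with $C$ as in \eqref{eq:good}. It remains to treat Step~4 when \eqref{eq:good} holds and $\sep(\hat c)\ge\Delta_*/2$.

If arm $i$ continues after round $j<J$, then \eqref{eq:test} fails for $l=k(i)$. So some $k$ satisfies
\[
w_{ik}-2\ip{\xi_{ij},\hat c_k-\hat c_{k(i)}}<2r_jd_{ik}.
\]
This forces $d_{ik}>0$, hence $d_{ik}\ge\Delta_*/2$. It also gives $w_{ik}\le2\rho d_{ik}$ with $\rho=r_j+\|\xi_{ij}\|$. Therefore $\rho D_i(\rho)\ge r_j\Delta_*/2$.

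Since $r_j\ge2^{-j/2}$, we have $\E\rho^4\lesssim r_j^4$. By Lemma~\ref{lem:margin}(b) and Markov's inequality, the expected fraction of arms that continue after round $j$ is at most $C(Kr_j+\sqrt{K\eps})/\Delta_*$. The expected number of pulls per arm is thus at most
\[
1+\frac C{\Delta_*}\sum_{j<J}2^j\big(Kr_j+\sqrt{K\eps}\big)\lesssim1+\frac{K2^{J/2}+2^J\sqrt{K\eps}}{\Delta_*}\lesssim\frac K\eps\cdot\frac{\sqrt{K\eps}}{\Delta_*}.
\]
Together with the cap $2K/\eps$, this proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:margin}}\label{app:margin}

Choose an alternative label $l(i)$ for each arm. For $k\ne l$, let $S_{kl}=\{i:k(i)=k,\ l(i)=l\}$, $m_{kl}=|S_{kl}|/N$ and $\Delta_{kl}=\|c_k-c_l\|$. Let $q_k$ be the fraction of arms with $k(i)=k$ or $l(i)=k$. Then $\sum_kq_k\le2$, so $\sum_{k\ne l}(q_k+q_l)\le4K$. For a set $\Pi$ of ordered pairs with $m_{kl}>0$, define
\[
Z_\Pi=\sum_{(k,l)\in\Pi}\frac{m_{kl}^2\Delta_{kl}^2}{q_k+q_l},\qquad W_\Pi=\frac1N\sum_{(k,l)\in\Pi}\sum_{i\in S_{kl}}w_{il}.
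\]
We claim that
\begin{equation}\label{eq:block}
\Big(\sum_{(k,l)\in\Pi}m_{kl}\Delta_{kl}\Big)^2\le4KZ_\Pi\qquad\text{and}\qquad Z_\Pi\le2W_\Pi+4\eta .
\end{equation}

The first inequality is Cauchy--Schwarz. For the second, start from the labelling $i\mapsto k(i)$. Independently for each $(k,l)\in\Pi$, give the whole block $S_{kl}$ the label $l$ with probability $1/2$. Call the resulting labelling $z$. Then $\E L(z,c)=L^*+\eta+W_\Pi/2$.

Let $G_k=\frac1N\sum_{i:z_i=k}(\mu_i-c_k)$. Cluster $k$ of $z$ contains at most $q_kN$ arms. Recentring each cluster at its centroid therefore gives
\[
L^*\le L(z)\le L(z,c)-\sum_{k:\,q_k>0}\|G_k\|^2/q_k .
\]
Let $b_{kl}$ be the centroid of $S_{kl}$. The coin of the pair $(k,l)$ contributes $\frac14m_{kl}^2\|b_{kl}-c_k\|^2$ to the variance of $G_k$, and $\frac14m_{kl}^2\|b_{kl}-c_l\|^2$ to that of $G_l$. Taking expectations,
\[
\eta+\frac{W_\Pi}2\ge\frac14\sum_{(k,l)\in\Pi}m_{kl}^2\Big(\frac{\|b_{kl}-c_k\|^2}{q_k}+\frac{\|b_{kl}-c_l\|^2}{q_l}\Big)\ge\frac{Z_\Pi}4 .
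\]
The last step uses the triangle and Cauchy--Schwarz inequalities. This proves \eqref{eq:block}.

\emph{(a)} Let $l(i)$ attain $D_i(x)$, let $\Pi$ contain all pairs with $m_{kl}>0$, and put $D=\frac1N\sum_iD_i(x)$. Then $W_\Pi\le2xD$, so \eqref{eq:block} gives $D^2\le16KxD+16K\eta$. This implies (a).

\emph{(b)} By monotonicity,
\[
\rho D_I(\rho)\le sD_I(s)+\sum_{j\ge1}2^js\,D_I(2^js)\,\mathbf 1\{\rho>2^{j-1}s\}.
\]
Given $I$, the $j$-th event has probability at most $16^{1-j}$. Apply (a) to each term and sum.

\emph{(c)} Let $l(i)$ attain $F_i(\gamma)$, and let $\Pi$ be the set of pairs with $m_{kl}\Delta_{kl}^2>4\gamma(q_k+q_l)$. The pairs outside $\Pi$ contribute at most $s^2\sum m_{kl}\Delta_{kl}^2\le16K\gamma s^2$. For the others, $2W_\Pi\le2\gamma\sum_\Pi m_{kl}\le Z_\Pi/2$, so \eqref{eq:block} gives $Z_\Pi\le8\eta$. They contribute at most
\[
\gamma s\sum_\Pi m_{kl}\Delta_{kl}\le\gamma s\sqrt{32K\eta}\lesssim\gamma(Ks^2+\eta).\tag*{\qed}
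\]

\subsection{Proof of Lemma~\ref{lem:dev}}\label{app:dev}

Write $\omega(c)=Ks^2+\eta(c)$. Let $\mathcal Y=\{\pm\mu_i,\pm a_i:i\le N\}$ and $|u|_\infty=\max_{y\in\mathcal Y}\ip{u,y}$. Points of $\A$ are convex combinations of the $a_i$. Hence, for $u,u'\in\A$,
\begin{equation}\label{eq:norms}
\|u-u'\|^2\le2|u-u'|_\infty,\qquad\big|\|u\|^2-\|u'\|^2\big|\le2|u-u'|_\infty .
\end{equation}
For codebooks, write $|c-c'|_\infty=\max_k|c_k-c'_k|_\infty$.

\paragraph{Nets.}
Let $p\ge1$ be an integer and $u\in\A$. Sampling $p$ of the $a_i$ according to the weights of $u$ shows that some average $\tilde u$ of $p$ of them has $\|u-\tilde u\|^2\le1/p$. As long as some $y\in\mathcal Y$ satisfies $\ip{u-\tilde u,y}>1/p$, add $y/p$ to $\tilde u$. Each addition lowers $\|u-\tilde u\|^2$ by more than $1/p^2$, so there are at most $p$ of them.

At the end $|u-\tilde u|_\infty\le1/p$, and $p\tilde u$ is a sum of $2p$ elements of $\mathcal Y\cup\{0\}$. Thus $\A^K$ can be partitioned into at most $(5N)^{2pK}$ cells of $|\cdot|_\infty$-diameter at most $2/p$.

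Let $\pi_jc$ be a fixed minimizer of $\eta$ in the cell of $c$ for $p=2^j$. Then $\omega(\pi_jc)\le\omega(c)$ and $|\pi_jc-\pi_{j-1}c|_\infty\le6\cdot2^{-j}$.

\paragraph{Increments.}
Let $c,c'\in\A^K$ with $|c-c'|_\infty\le\gamma$, and let $D_i,F_i$ refer to $c$. We claim that
\begin{equation}\label{eq:inc}
|h_c(i,\xi)-h_{c'}(i,\xi)|\le2\sqrt{2\gamma}\,\|\xi\|+H(i,\xi),
\end{equation}
where $H(i,\xi)=8\gamma\wedge4\|\xi\|d^*$ and $d^*=D_i(2\|\xi\|)\vee F_i(16\gamma)$.

Put $\sigma_l=2\ip{\mu_i,c_l}-\|c_l\|^2$, and define $\sigma'_l$ in the same way from $c'$. By \eqref{eq:norms}, $|\sigma_l-\sigma_l'|\le4\gamma$. We compare
\[
h_c(i,\xi)=\max_l\{\sigma_l+2\ip{\xi,c_l}\}-\max_l\sigma_l
\quad\text{with}\quad
\tilde h=\max_l\{\sigma'_l+2\ip{\xi,c_l}\}-\max_l\sigma'_l .
\]
We have $|\tilde h-h_c(i,\xi)|\le8\gamma$, and \eqref{eq:norms} gives $|\tilde h-h_{c'}(i,\xi)|\le2\sqrt{2\gamma}\|\xi\|$.

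An index $l$ attaining any of the four maxima does at least as well as $k(i)$, so $w_{il}\le2\|\xi\|d_{il}+8\gamma$. Then $w_{il}\le4\|\xi\|d_{il}$ or $w_{il}\le16\gamma$, and in both cases $d_{il}\le d^*$. Each of $h_c(i,\xi)$ and $\tilde h$ lies between the values of $2\ip{\xi,c_l}$ at its two maximizing indices. So both are within $2\|\xi\|d^*$ of $2\ip{\xi,c_{k(i)}}$, which proves \eqref{eq:inc}.

Next,
\[
H(i,\xi)^2\le32\gamma\|\xi\|D_i(2\|\xi\|)+16\big(1+\|\xi\|/s\big)^2\big(16\gamma\wedge sF_i(16\gamma)\big)^2 .
\]
Parts (b) and (c) of Lemma~\ref{lem:margin} then give $\frac1n\sum_r\E H(I_r,\xi_r)^2\lesssim\gamma\,\omega(c)$. Moreover $H\le8\gamma$ and $\E\|\xi_r\|^p\le2\,p!\,s^p$. By \eqref{eq:inc}, the increments satisfy the hypothesis of Lemma~\ref{lem:bernstein} with $v=C\gamma\omega(c)$ and $b=C(\gamma+s\sqrt\gamma)$. So, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:link}
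|X(c)-X(c')|\lesssim\sqrt{\frac{\gamma\,\omega(c)\,u}n}+\frac{(\gamma+s\sqrt\gamma)\,u}n .
\end{equation}

\paragraph{Chaining.}
Let $J'=\lceil\log_2n\rceil\lesssim t$. For $1\le j\le J'$ there are at most $(5N)^{3K2^j}$ pairs $(\pi_jc,\pi_{j-1}c)$. Apply \eqref{eq:link} to all of them, with $\gamma=6\cdot2^{-j}$ and $u=CK2^jt$. To the at most $(5N)^{2K}$ codebooks $\pi_0c$, apply Lemma~\ref{lem:bernstein} with $u=CKt$, using $|h_c(i,\xi)|\le2\|\xi\|$. For $C$ large enough, all these bounds hold together with probability at least $1-e^{-t}/2$. They give, for all $c$,
\[
|X(\pi_{J'}c)|\lesssim\sum_{j=0}^{J'}\Big(\sqrt{\frac{Kt\,\omega(c)}n}+\frac{Kt}n+\frac{Kts\,2^{j/2}}n\Big)\lesssim\sqrt{\frac{Kt^3\omega(c)}n}+\frac{Kt^2}n+\frac{Kts}{\sqrt n}.
\]
With probability at least $1-e^{-t}/2$, we also have $\max_r\|\xi_r\|\le3st$. Then \eqref{eq:inc} with $\gamma=2/n$ gives $|X(c)-X(\pi_{J'}c)|\lesssim1/n+st/\sqrt n$. Since $Kts/\sqrt n\le\sqrt{Kt^2\omega(c)/n}$, the lemma follows. \qed

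\subsection{Concentration inequalities}\label{app:conc}

Besides the inequalities of Hoeffding and McDiarmid, we use the following two results.

\begin{lemma}[{\citealp[Theorem~3.4]{pinelis}}]\label{lem:pinelis}
Let $Y_1,\dots,Y_n$ be independent vectors in the unit ball of a separable Hilbert space, with $\E\|Y_r-\E Y_r\|^2\le V\le1$. Then $\xi=\frac1n\sum_r(Y_r-\E Y_r)$ satisfies
\[
\P(\|\xi\|\ge u)\le2\exp\Big(-\frac{nu^2}{2V+4u/3}\Big)\quad\text{for all }u>0 .
\]
Consequently $\E e^{\|\xi\|/s}\le2$ for $s=C(\sqrt{V/n}+1/n)$, and $\P(\|\xi\|\ge u)\le2e^{-nu^2/5}$.
\end{lemma}

\begin{lemma}[Bernstein; {\citealp[Theorem~2.10]{blm}}]\label{lem:bernstein}
Let $\psi_1,\dots,\psi_n$ be independent real variables with $\frac1n\sum_r\E|\psi_r|^p\le\frac{p!}2vb^{p-2}$ for all integers $p\ge2$. With probability at least $1-2e^{-u}$,
\[
\Big|\frac1n\sum_r(\psi_r-\E\psi_r)\Big|\le\sqrt{2vu/n}+bu/n .
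\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{A family of environments}

Let $\alpha=1/200$ and $\underline n=\lfloor N/(2K)\rfloor$, so that $\underline n\ge200$ and $\underline n\ge N/(4K)$. The parameters of the construction are reals $\lambda\in(0,1/8]$ and $y\in[0,1/4]$, and integers $1\le d\le K-1$ and $b\ge1$ with
\begin{equation}\label{eq:db}
db\le\alpha\underline n .
\end{equation}

Take a graph on $[K]$ made of $\lfloor K/(d+1)\rfloor$ disjoint cliques with $d+1$ vertices each. Its edge set $\mathcal G$ satisfies $Kd/4\le|\mathcal G|\le Kd/2$. Each edge carries $b$ \emph{boundary arms}. These form a fraction $m=|\mathcal G|b/N\le\alpha/4$ of all arms. The remaining arms are \emph{anchors}, and we split them so that $n_k\ge\underline n$ have type $k$. With $\kappa_k=\sqrt{b/n_k}$ and signs $\sigma_i\in\{\pm1\}$, the means are
\[
\mu_i=\begin{cases}\lambda(1+\kappa_k)e_k&\text{for an anchor of type }k,\\
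\lambda(e_k+e_l)+\lambda y\sigma_i(e_k-e_l)&\text{for a boundary arm on the edge }k<l.\end{cases}
\]
An anchor of type $k$ takes values in $\{\pm e_k\}$. A boundary arm picks $j\in\{k,l\}$ uniformly. It then returns $e_j$ with probability $\frac12+\ip{\mu_i,e_j}$, and $-e_j$ otherwise. These probabilities lie in $[\frac12,\frac34]$, so the Kullback--Leibler divergence between the two signs is at most $22\lambda^2y^2$.

Call a labelling \emph{regular} if, up to renaming the labels, anchors of type $k$ have label $k$ and every boundary arm is labelled by an endpoint of its edge. We write $L_\sigma$ for the cost under the signs $\sigma$, and $L_0$ for the cost when $y=0$.

\begin{lemma}\label{lem:struct}
\begin{enumerate}
\item[(a)] Every optimal labelling is regular, and its centroids are at least $0.9\lambda$ apart.
\item[(b)] Every regular labelling satisfies $\lambda^2m\le L_0(z)\le\lambda^2m(1+b/\underline n)$. The lower bound is attained if, on each edge, all $b$ arms have the same label. In particular $L_0^*=\lambda^2m$.
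\end{enumerate}
\end{lemma}

\begin{proof}
Rescale the means so that $\lambda=1$.

\emph{(a)} A boundary arm has $2\le\|\mu_i\|^2\le2.125$. Its squared distance to the nearest anchor is at most $y^2+\alpha+(1-y)^2\le1+\alpha$. So its squared distance to any point within $1/4$ of that anchor is at most $1.6$.

For any point $h$, at most $6db$ boundary arms satisfy $\|\mu_i-h\|^2\le1.6$. Indeed, this inequality forces $h\ne0$ and $2\ip{\mu_i,h}\ge0.4+\|h\|^2$, hence $\ip{\mu_i,h}^2\ge0.4\|h\|^2$. On the other hand, the sum of $\ip{\mu_i,h}^2$ over all boundary arms is at most $2.125\,db\|h\|^2$.

Let $c$ be an optimal codebook, and suppose that $u\ge1$ anchor types have no centre within $1/4$. For each other type, keep its nearest centre. These centres are distinct, because the types are at least $\sqrt2$ apart. Move the remaining $u$ centres onto the $u$ uncovered types. The anchors gain more than $u\underline n/16$ in total.

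Afterwards every boundary arm has cost at most $1.6$. Its cost can thus have increased only if it was within squared distance $1.6$ of a moved centre. The total loss is at most $1.6\cdot6db\cdot u\le9.6\alpha u\underline n<u\underline n/16$. This contradicts optimality.

Hence $c$ has exactly one centre within $1/4$ of each anchor type, and its centres are at least $\sqrt2-\frac12>0.9$ apart. A boundary arm is at distance at least $\sqrt3-\frac14>\sqrt{1.6}$ from the centres of the types outside its edge. An optimal labelling assigns each arm to a nearest centroid, so it is regular.

\emph{(b)} Suppose that cluster $k$ contains $b_{kl}$ arms of the edge $\{k,l\}$, and put $b_k=\sum_lb_{kl}$. Relative to the anchors of type $k$, these arms sit at $e_l-\kappa_ke_k$. The sum of squares within the cluster is therefore
\[
(1+\kappa_k^2)\,b_k-\frac{\sum_lb_{kl}^2+\kappa_k^2b_k^2}{n_k+b_k}.
\]
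We have $\sum_lb_{kl}^2\le bb_k=\kappa_k^2n_kb_k$, with equality if all $b_{kl}\in\{0,b\}$. So the fraction lies in $[0,\kappa_k^2b_k]$, and it equals $\kappa_k^2b_k$ in that case. Summing over $k$ and using $\sum_kb_k=mN$ proves (b).
\end{proof}

\subsection{Reduction to estimating the signs}

We divide the boundary arms into $G$ blocks of equal size, and give each block one independent uniform sign. Two designs are used.
\begin{itemize}
\item \emph{Edge blocks:} each edge is a block, so $G=|\mathcal G|$.
\item \emph{Single arms:} each boundary arm is a block, so $G=mN$. Here we require in addition that $b/\underline n\le y/4$.
\end{itemize}

\begin{lemma}\label{lem:assouad}
Suppose that $y=2\eps/(\lambda^2m)\le1/4$ and $\delta\le1/20$. In either design, the expected number $T_\partial$ of pulls of boundary arms made by an $(\eps,\delta)$-PAC algorithm, averaged over the signs, satisfies $T_\partial\gtrsim G\lambda^2m^2/\eps^2$.
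\end{lemma}

\begin{proof}
Let $z_\sigma$ be the regular labelling that sends each boundary arm to the endpoint favoured by its sign. In both designs, Lemma~\ref{lem:struct}(b) gives $L_0(z_\sigma)\le\lambda^2m(1+y/4)$. Let $c^0$ be the centroids of $z_\sigma$ when $y=0$.

Consider an arm of the edge $\{k,l\}$ that is sent to $k$. The $k$-th coordinate of $c_k^0$ is at least $\lambda$, and its $l$-th coordinate is at most $\alpha\lambda$. The perturbation thus changes the squared distance from this arm to $c_k^0$ by
\[
-2\lambda y\ip{c_k^0,e_k-e_l}+2\lambda^2y^2\le-\tfrac54\lambda^2y .
\]
Hence $L_\sigma^*\le\lambda^2m(1-y)$.

Now let $z$ be any labelling, and let $M_0$ be the vector of means when $y=0$. For a boundary arm $i$ on the edge $k<l$, set $\chi_i(z)=\ip{(P_zM_0)_i,e_k-e_l}/(2\lambda)$. All coordinates of the means lie in $[0,2\lambda]$, so $|\chi_i|\le1$. Put $S(z)=\frac1{mN}\sum_i\sigma_i\chi_i(z)$, the sum being over boundary arms. Expand $L_\sigma(z)$ around $M_0$ and drop the non-negative quadratic term. This gives
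\[
L_\sigma(z)\ge L_0(z)-4\lambda^2my\,S(z)\ge\lambda^2m-4\lambda^2my\,S(z).
\]
Therefore $R(z)\ge\lambda^2my\,(1-4S(z))=2\eps\,(1-4S(z))$. So $R(\hat z)\le\eps$ implies $S(\hat z)\ge1/8$. Since $S\ge-1$, the PAC property gives $\E S(\hat z)\ge\frac{19}{20}\cdot\frac18-\frac1{20}\ge\frac1{16}$.

We may assume that $\E\tau$ is finite for all signs. Let $\tau_j$ be the number of pulls in block $j$, and let $\sigma^{(j)}$ be $\sigma$ with the sign of that block reversed. The divergence between the laws of the stopped histories is the sum over arms of the expected number of pulls times the divergence of that arm \citep[Lemma~1 and its proof]{kaufmann}. By Pinsker's and Jensen's inequalities, each arm $i$ in block $j$ satisfies
\[
\E[\sigma_i\chi_i(\hat z)]\le\E_\sigma\,\mathrm{TV}(\P_\sigma,\P_{\sigma^{(j)}})\le\sqrt{11\lambda^2y^2\,\E\tau_j}.
\]
Averaging over the blocks yields $\frac1{16}\le\lambda y\sqrt{11T_\partial/G}$. Substituting the value of $y$ proves the lemma.
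\end{proof}

\subsection{Choice of the parameters}

In both cases below $\lambda\ge2\Delta$, so all the environments have $\Delta_*\ge\Delta$ by Lemma~\ref{lem:struct}(a).

\paragraph{The term $Q$.}
Use edge blocks with $\lambda=1/8$, $d=(K-1)\wedge\lfloor\alpha\underline n\rfloor$ and $b=\lfloor\alpha\underline n/d\rfloor$. Then \eqref{eq:db} holds, $m\ge\alpha/32$, and $G\ge Kd/4\gtrsim K^2\wedge N$. Also $y\le1/4$ if $\eps_0$ is small enough. Lemma~\ref{lem:assouad} gives $T_{\rm na}(\Delta)\ge T_{\rm ad}(\Delta)\gtrsim Q$.

\paragraph{The term proportional to $N$.}
Let $A=128/\alpha$ and assume $\eps_0\le(8A)^{-2}$. Set
\[
\lambda=\tfrac18\wedge\big(2\Delta\vee A\sqrt{K\eps}\big),\qquad m_0=\frac\alpha8\Big(1\wedge\frac{\sqrt{K\eps}}\lambda\Big).
\]
Then $\lambda\ge A\sqrt\eps$, and
\begin{equation}\label{eq:m0}
\frac{\lambda^2m_0^2}{\eps^2}\gtrsim n_*,\qquad m_0\gtrsim1\wedge\frac{\sqrt{K\eps}}\Delta .
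\end{equation}
It suffices to prove that $T_{\rm ad}(\Delta)\gtrsim N\lambda^2m_0^3/\eps^2$ and $T_{\rm na}(\Delta)\gtrsim N\lambda^2m_0^2/\eps^2$. If $m_0N<K^2$, both right-hand sides are at most $m_0N/\eps^2\le Q$, and we are done.

Otherwise, use single arms with $d=K-1$ and $b=\lfloor m_0N/|\mathcal G|\rfloor\ge1$, so that $m_0/2\le m\le m_0$. We check the three requirements. First, $db/\underline n\le8m\le\alpha$, which is \eqref{eq:db}. Second,
\[
y\le\frac{4\eps}{\lambda^2m_0}\le\frac{32}\alpha\max\Big\{\frac\eps{\lambda^2},\frac{\sqrt\eps}\lambda\Big\}\le\frac14 .
\]
Third, $32m^2\le K\eps/\lambda^2$, so that $b/\underline n\le16m/K\le y/4$.

Lemma~\ref{lem:assouad} now gives $T_\partial\gtrsim N\lambda^2m^3/\eps^2$, which is the adaptive bound. For a non-adaptive algorithm, the expected number of pulls of each arm does not depend on the environment. We may therefore place the boundary arms on the $mN$ arms with the fewest expected pulls. Then $T_\partial\le m\,\E\tau$, which gives the non-adaptive bound.

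\paragraph{Kernels vanishing at infinity.}
For $\Delta=1/16$, both constructions use $\lambda=1/8$. Each mean above has non-negative coordinates with sum at most $1/4$. Take points $x_1,\dots,x_K$ and $p$ further points. Let arm $i$ return $x_k$ with probability $\ip{\mu_i,e_k}$, and otherwise a uniform one of the $p$ further points. The divergence between the two signs is $2\lambda y\log\frac{1+y}{1-y}\le43\lambda^2y^2$, which changes only the constant in Lemma~\ref{lem:assouad}.

Let $p$ and all mutual distances tend to infinity. The Gram matrix of the KMEs converges to that of the vectors $\mu_i$. There are finitely many signs and labellings, so all costs and all distances between centroids converge uniformly. Eventually every optimal labelling is also optimal for the limit, whence $\Delta_*\ge1/16$ by Lemma~\ref{lem:struct}(a). Eventually, too, an excess cost of at most $\eps$ implies an excess cost of at most $2\eps$ for the limit. The preceding argument, applied with $2\eps$, gives the same bounds. \qed

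\end{document}
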